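# RANDOMIZED COMPLEXITY OF TOTAL VARIATION DENOISING WITH BOUNDED DATA ON THE SQUARE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the cost of minimizing the isotropic Rudin–Osher–Fatemi functional on the unit square, for a fixed fidelity parameter and data that are bounded by one and accessed through point values. A randomized method reaches the expected energy error $\varepsilon$ with $O(\varepsilon^{-7/4})$ evaluations and $O(\varepsilon^{-7/4}|\log\varepsilon|^4)$ operations on real numbers. If the fidelity parameter is at least $10$, no algorithm succeeds with a smaller order of evaluations. For images with $N$ pixels and a tolerance equal to the pixel width, the optimal cost is then $N^{7/8}$ up to logarithms.

*Mathematics Subject Classification.* 65K10, 65Y20 (49Q20, 68W20).
*Key words and phrases.* Total variation, complexity, randomized algorithms, level sets, lower bounds.

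## 1. Introduction

Total variation regularized problems can be solved by primal-dual iterations [CP11, Bar12], multigrid methods [GV26], semismooth Newton methods [BK26], and many other schemes. Their efficiency depends on what is known about the solution in advance. Bartels [Bar16] showed that a mere bound on the data already leads to a faster iteration. We determine how far the cost can be reduced under this assumption when neither the discretization nor the solver is prescribed.

Our model problem, due to [ROF92], is the minimization of

$$I(v)=\int_\Omega|Dv|+\frac\alpha2\|v-g\|^2$$

among $v\in BV(\Omega)$, where $\Omega=(0,1)^2$ and $\|\cdot\|$, $(\cdot,\cdot)$ are the $L^2$ norm and inner product. The parameter $\alpha>0$ is fixed. The datum belongs to the set $\mathcal G$ of Borel functions $g:\Omega\to[-1,1]$, so that it may be arbitrarily rough. The minimizer is denoted by $u=u_g$. An algorithm may evaluate $g$ at a point, draw a uniformly distributed random number, and carry out arithmetic operations, square roots and comparisons on real numbers, each at unit cost.

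The method of [Bar16] rests on the inclusion $u\in BV(\Omega)\cap L^\infty(\Omega)\subset B^{1/2}_{2,\infty}(\Omega)$. If the finite element minimizers are uniformly bounded, it approximates them up to a squared $L^2$ error $\varepsilon$ in $O(h^{-1/2}\varepsilon^{-1})$ steps on a uniform mesh of size $h$. A mesh-independent bound of $O(\varepsilon^{-3/2})$ steps for a related scheme is proved in [JLLO19]. A uniform mesh resolves a general edge to this accuracy only if $h\lesssim\varepsilon$. These bounds therefore amount to $\varepsilon^{-7/2}$ operations at best, and even an ideal solver on such a mesh needs $\varepsilon^{-2}$ operations. Graded meshes do better for certain piecewise regular solutions [BTW22].

We show that the true exponent is $7/4$.

- For every $\alpha>0$ a randomized algorithm achieves $\mathbb E[I(v)-I(u)]\le\varepsilon$ for all $g\in\mathcal G$ with $O(\varepsilon^{-7/4})$ evaluations and $O(\varepsilon^{-7/4}|\log\varepsilon|^4)$ operations (Theorem 3.1).
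- For $\alpha\ge10$, every randomized and adaptive algorithm with $\mathbb E\|v-u\|^2\le\varepsilon$ needs at least a constant multiple of $\varepsilon^{-7/4}$ evaluations. This holds already for black-and-white images with pixel width $h\le\varepsilon$ (Theorem 4.1).
- For the anisotropic total variation and $\alpha\ge16$, at least a constant multiple of $\varepsilon^{-2}$ evaluations is needed (Proposition 4.1).

In particular, the minimizer for a large digital image can be computed to pixel accuracy from a vanishing fraction of its pixels. The anisotropic minimizers also belong to $BV(\Omega)\cap L^\infty(\Omega)$, so this gain cannot be deduced from that inclusion. We are not aware of an earlier method with cost $o(\varepsilon^{-2})$ for this class of data.

The method uses a second consequence of the bound on $g$: all level lines of $u$ have bounded curvature. With $\delta\sim\varepsilon^{1/2}$ we approximate $O(1/\delta)$ level lines by polygons with $O(1/\delta)$ vertices and integrate $g$ by random quadrature. The resulting discrete problems are submodular and can be solved together in a time that is nearly linear in the number of samples. The exponent has a geometric explanation. Level lines at distance $\delta$ can touch and separate again within a length $\delta^{1/2}$, so that $u$ may have $\delta^{-3/2}$ independent features of contrast $\delta$. Detecting one of them takes $\delta^{-2}$ samples.

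Several ingredients are classical. The decomposition into level sets and the bisection of levels are used in graph cut methods [Hoc01, CD09], and the regularity of the level sets is studied in [All07, CDPP17]. Dynamic programming for polygons through prescribed points appears in [AWJ90, Aro98]. We accelerate it with the monotonicity and noncrossing arguments of [Top78, Rei83, AKM$^+$87, Mae90]. The quadrature estimate follows the entropy method for sets with smooth boundaries [Dud74, MT99]. The corresponding rate $n^{-4/7}$ for $n$ samples occurs in [MT99] for the estimation of one smooth decision boundary under a margin condition, whereas the general rate for total variation denoising on planar grids is $n^{-1/2}$ up to logarithms [HR16]. No smoothness or margin condition is assumed here.

Our results concern the continuous functional $I$ and the order of growth in $\varepsilon$. The algorithm contains a finite list of curves that depends on $\alpha$ and is obtained by compactness. Its constants are thus not explicit, and we make no claim about its practical efficiency.

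Section 2 collects properties of level sets, their polygonal approximation, and the quadrature. Section 3 contains the algorithm and its analysis. The lower bounds are proved in Section 4.

## 2. Preliminaries

The letter $c$ denotes a generic positive constant that depends only on $\alpha$, and $a\asymp b$ means $a/c\le b\le ca$. We write $P(F)$ for the perimeter and $|F|$ for the area of a set, and $\triangle$ for the symmetric difference.

2.1. **Level sets.** We extend $g$ by even reflection to the torus $\mathbb T=\mathbb R^2/(2\mathbb Z)^2$. The functional on $\mathbb T$ is at least the sum of the functionals on the four unit squares, with equality for even functions. Hence its minimizer is the even extension of $u$, and restriction to $\Omega$ does not increase the energy error. In Sections 2 and 3 we work on $\mathbb T$ without changing the notation.

A function $u$ is the minimizer if and only if $f=\alpha(g-u)$ is a subgradient of the total variation at $u$, i.e.,

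$$\mathcal D(v):=\int|Dv|-(f,v)\ge0\quad\text{for all }v\in BV,\qquad \mathcal D(u)=0.\tag{2.1}$$

In this case $(f,1)=0$ and

$$I(v)-I(u)=\mathcal D(v)+\frac\alpha2\|v-u\|^2.\tag{2.2}$$

Truncation shows $|u|\le1$, so that $|f|\le2\alpha$. We set $\mathcal D(F)=\mathcal D(\chi_F)$, $E_t=\{u>t\}$, and

$$J_t(F)=P(F)+\alpha\int_F(t-g)\,\mathrm dx.$$

Let $\mathcal E$ be the family of sets $E\subset\mathbb T$ with $P(E)\le P(F)+2\alpha|E\triangle F|$ for all measurable $F\subset\mathbb T$. It does not depend on $g$.

**Lemma 2.1** (Level set energies)**.** *For $|t|<1$ we have $E_t\in\mathcal E$ and, for every set $F$ of finite perimeter,*

$$J_t(F)-J_t(E_t)=\mathcal D(F)+\alpha\int_{F\triangle E_t}|u-t|\,\mathrm dx.$$

*Proof.* The coarea formula gives $0=\mathcal D(u)=\int_{-1}^1\mathcal D(E_t)\,\mathrm dt$. Thus $\mathcal D(E_t)=0$ for almost every $t$. Approximating levels from above and using lower semicontinuity, we obtain this for every $t$. The identity now follows from $J_t(F)=\mathcal D(F)+\alpha\int_F(t-u)\,\mathrm dx$. Moreover,

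$$P(E_t)=\int_{E_t}f\,\mathrm dx\le\int_Ff\,\mathrm dx+2\alpha|E_t\triangle F|\le P(F)+2\alpha|E_t\triangle F|.\qquad\square$$

2.2. **Charts.** We use two facts from the regularity theory of almost minimizers of the perimeter, see [Mag12, Chapters 21, 26, 28].

(R1) Up to a null set, every $E\in\mathcal E$ is an open set bounded by finitely many, possibly no, disjoint embedded closed $C^{1,1}$ curves whose curvature is bounded by $2\alpha$.

(R2) The family $\mathcal E$ is compact for the distance $|E\triangle E'|$. Convergence in $\mathcal E$ implies that the boundaries converge as $C^1$ submanifolds.

The curvature bound in (R1) follows from $C^1$ regularity and the first variation of the inequality that defines $\mathcal E$.

A *tube* is a $C^2$ embedding

$$\Phi:(\mathbb R/\mathbb Z)\times[-2,2]\to\mathbb T,\qquad\Phi(s,y)=\gamma(s)+y\nu(s),$$

where $\gamma$ and $\nu$ are cubic splines with rational knots and coefficients. A *chart* consists of finitely many disjoint tubes and an open set $A$ that is bounded by their central curves $\{y=0\}$ and meets each tube in its part $\{y<0\}$. The sets $A=\emptyset$ and $A=\mathbb T$ define charts without tubes. A chart *represents* $E$ if $E$ arises from $A$ by replacing $\{y<0\}$ in each tube by $\{y<\phi(s)\}$, with a $C^1$ function satisfying $|\phi|,|\phi'|<1/2$.

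**Lemma 2.2** (Finite atlas)**.** *There are finitely many charts such that every $E\in\mathcal E$ is represented by one of them.*

*Proof.* Let $E\in\mathcal E$. For each boundary curve choose a regular parametrization $\gamma_E$ and a transversal spline field $\nu$ that points out of $E$. If these fields are short enough, the maps $\gamma_E+y\nu$ are disjoint $C^1$ embeddings. This remains true if $\gamma_E$ is replaced by a spline $\gamma$ that is sufficiently close in $C^1$. By the implicit function theorem, $\partial E$ is then a graph with small $C^1$ norm in each tube. We obtain a chart that represents $E$. By (R2) it represents all sets in a neighborhood of $E$ in $\mathcal E$, and finitely many of these neighborhoods cover $\mathcal E$. □

We fix such an atlas. It depends only on $\alpha$.

2.3. **Polygonal sets.** Let $K$ be a power of four that is sufficiently large in terms of $\alpha$, and let $\delta=1/K$. For a tube and indices $i$ modulo $K$ we put

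$$s_i=i\delta,\qquad\nu_i=\nu(s_i),\qquad x_i(y)=\Phi(s_i,y).$$

The segment $x_i([-1,1])$ is called the $i$-th *rung*. Differences and convex hulls are formed with a lift of $\Phi$ to the plane, and $a\times b$ is the determinant of two vectors. For $y,y'\in[-1,1]$ the vector $w=x_{i+1}(y')-x_i(y)$ satisfies

$$w=(y'-y)\nu_i+\big[x_{i+1}(y')-x_i(y')\big]=(y'-y)\nu_{i+1}+\big[x_{i+1}(y)-x_i(y)\big].$$

The Jacobian $\nu\times\partial_s\Phi$ does not vanish. A Taylor expansion of the brackets shows that $\nu_i\times w$ and $\nu_{i+1}\times w$ both have its sign and that

$$|\nu_i\times w|\asymp|\nu_{i+1}\times w|\asymp\delta,\qquad|w|\asymp\delta+|y'-y|.\tag{2.3}$$

Consequently $x_i(-1),x_i(y),x_{i+1}(y'),x_{i+1}(-1)$ are, in this order, the vertices of a possibly degenerate convex quadrilateral $Q_i(y,y')$, which increases with $y$ and $y'$. The set $Q_i(1,1)$ arises from $\Phi([s_i,s_{i+1}]\times[-1,1])$ by replacing two short arcs by their chords. For large $K$ it is contained in $\Phi([s_i,s_{i+1}]\times[-2,2])$, so that these sets have disjoint interiors.

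Given a chart and a vector $\mathbf y\in[-1,1]^K$ for each of its tubes, let $F(\mathbf y)$ be obtained from $A$ by replacing each central curve by the closed polygon with vertices $x_i(y_i)$. Up to line segments, $F(\mathbf y)$ is the disjoint union of $F(-\mathbf 1)$ and all the sets $Q_i(y_i,y_{i+1})$. We define

$$\psi_i(y,y')=|x_{i+1}(y')-x_i(y)|+\delta^{-1}\big(|y'-y|-\delta\big)_+^2$$

and let $\Psi(\mathbf y)$ be the sum of $\psi_i(y_i,y_{i+1})$ over all indices and all tubes of the chart. The second term in $\psi_i$ penalizes steep edges. We have $P(F(\mathbf y))\le\Psi(\mathbf y)$.

**Lemma 2.3** (Discrete area and length)**.** *There exists $c_1\ge1$, depending only on $\alpha$, such that*

$$|Q_i(z,z')\setminus Q_i(y,y')|\le c_1\delta\max\{z-y,z'-y'\}$$

*for $y\le z$ and $y'\le z'$ in $[-1,1]$. The function $\psi_i$ is of class $C^{1,1}$, and wherever $|y'-y|\ne\delta$ we have*

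$$\min\big\{\partial_y^2\psi_i,\ \partial_{y'}^2\psi_i,\ -\partial_y\partial_{y'}\psi_i\big\}\ge(c_1\delta)^{-1}.$$

*Proof.* The difference of the quadrilaterals consists of two triangles with bases on the rungs, whose areas are controlled by (2.3). The length $|w|$ contributes

$$\frac{(\nu_i\times w)^2}{|w|^3},\qquad\frac{(\nu_{i+1}\times w)^2}{|w|^3},\qquad\frac{(\nu_i\times w)(\nu_{i+1}\times w)}{|w|^3}$$

to the three quantities in the minimum. These numbers are positive, and they are at least $(c\delta)^{-1}$ if $|y'-y|<\delta$. If $|y'-y|>\delta$, the penalty adds $2/\delta$ to each of them. □

We fix a power of two $\kappa\ge\max\{1,3\alpha c_1^2\}$ and set

$$\eta=\kappa\delta^2,\qquad Y=\eta\mathbb Z\cap[-1,1].$$

For $b>0$ let $\mathcal F_b$ be the family of sets $F(\mathbf y)$, in all charts of the atlas, such that in every tube $\mathbf y\in Y^K$ and

$$|y_{i+1}-2y_i+y_{i-1}|\le b\delta^2\quad\text{for all }i.\tag{2.4}$$

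**Lemma 2.4** (Interpolation)**.** *There exists $b$, depending only on $\alpha$, such that for every $E\in\mathcal E$ there is $F(\mathbf y)\in\mathcal F_b$ with*

$$|E\triangle F(\mathbf y)|\le c\delta^2,\qquad\Psi(\mathbf y)\le P(E)+c\delta^2.$$

*Proof.* We choose a chart that represents $E$ and consider one boundary curve $\zeta(s)=\Phi(s,\phi(s))$. We have $|\zeta'|\asymp1$, $|\zeta'\times\nu|\asymp1$, and $\zeta''=\partial_s^2\Phi+2\phi'\nu'+\phi''\nu$. The curvature bound $|\zeta'\times\zeta''|\le2\alpha|\zeta'|^3$ thus implies $|\phi''|+|\zeta''|\le c$.

Let $y_i\in Y$ be nearest to $\phi(s_i)$. Then (2.4) holds for a suitable $b$. Also $|y_{i+1}-y_i|\le\delta/2+\eta\le\delta$, so the penalty vanishes. The polygon lies in the strip $\{|y-\phi(s)|\le c\delta^2\}$, which gives the first estimate.

Set $w_i=\zeta(s_{i+1})-\zeta(s_i)$, $\tau_i=w_i/|w_i|$, and $r_i=x_i(y_i)-\zeta(s_i)$. Then $|w_i|\asymp\delta$, $|\tau_i-\tau_{i-1}|\le c\delta$, and $|r_i|\le c\delta^2$. The inequality $|w_i+r|\le|w_i|+\tau_i\cdot r+|r|^2/(2|w_i|)$ and a summation by parts yield

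$$\sum_i|w_i+r_{i+1}-r_i|\le\sum_i|w_i|+\sum_i(\tau_{i-1}-\tau_i)\cdot r_i+cK\delta^3\le\sum_i|w_i|+c\delta^2.$$

Since $\sum_i|w_i|$ is at most the length of $\zeta$, the second estimate follows. □

In the next two lemmas $c$ may also depend on $b$.

**Lemma 2.5** (Entropy)**.** *For every power of two $k\le K$ there is a map $\pi_k:\mathcal F_b\to\mathcal F_b$ with at most $e^{ck}$ values and $|F\triangle\pi_kF|\le ck^{-2}$. The map $\pi_K$ is the identity.*

*Proof.* Let $m=K/k$ and let $\mathbf y\in Y^K$ satisfy (2.4). The second differences of $y_0,y_m,y_{2m},\dots$ are bounded by $bk^{-2}$, and $\mathbf y$ differs from the linear interpolant of these values by at most $bk^{-2}$. The integers $a_j=\lfloor k^2y_{jm}\rfloor$ are bounded by $k^2$ and have second differences bounded by $b+2$. There are at most $(2k^2+1)^2(2b+5)^k$ such sequences, and two vectors with the same sequence differ by at most $ck^{-2}$ in every entry.

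We fix one representation of each $F\in\mathcal F_b$, group the sets that have the same chart and the same sequences, and let $\pi_k$ select one set from each group. The distance bound follows from Lemma 2.3. For $k=K$ the sequences determine $\mathbf y$, because $K^2Y\subset\mathbb Z$. □

2.4. **Random quadrature.** Let $n=K^{7/2}$, let $X_1,\dots,X_n$ be independent and uniformly distributed in $\mathbb T$, and let $\mu$ be the measure that gives mass $4/n$ to each of these samples. Almost surely no sample lies on a rung or on a segment from $x_i(y)$ to $x_{i+1}(y')$ with $y,y'\in Y$. The quadrature error is

$$Z(F)=\int_Fg\,\mathrm d\mu-\int_Fg\,\mathrm dx.$$

A *cell* is a set $C=Q_i(y+\eta,y'+\eta)\setminus Q_i(y,y')$ with $y,y'\in Y\setminus\{1\}$. Its area is at most $c_1\delta\eta$.

**Lemma 2.6** (Quadrature error)**.** *With probability at least $1-cK^5e^{-\sqrt K/12}$ we have*

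$$\mu(C)\le2c_1\delta\eta\quad\text{for all cells }C,\tag{2.5}$$

$$|Z(F)-Z(G)|\le c\delta\big(|F\triangle G|+\delta\big)\quad\text{for all }F,G\in\mathcal F_b.\tag{2.6}$$

*Proof.* The number of samples in a cell is binomial with mean at most $m=nc_1\delta\eta/4$, and $m\ge\sqrt K/4$. By Chernoff's inequality it exceeds $2m$ with probability at most $e^{-m/3}$. There are at most $cK^5$ cells, which proves the assertion about (2.5).

For fixed $F,G$ the random variables $4g(X_j)(\chi_F-\chi_G)(X_j)$ are bounded by $4$ and have second moment at most $4|F\triangle G|$. Bernstein's inequality [BLM13, Chapter 2] shows that

$$|Z(F)-Z(G)|\le c\big((\lambda|F\triangle G|/n)^{1/2}+\lambda/n\big)$$

with probability at least $1-2e^{-\lambda}$. Let $k_0=\sqrt K$. For every power of two $k\in[k_0,K]$ we apply this to all pairs of sets in $\pi_k\mathcal F_b\cup\pi_{k/2}\mathcal F_b$, with $\lambda$ a sufficiently large multiple of $k$. By Lemma 2.5, all these inequalities hold outside an event of probability $\sum_k2e^{-k}\le4e^{-k_0}$.

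Summing the differences $Z(\pi_kF)-Z(\pi_{k/2}F)$ over the powers of two in $(k_0,K]$ and using $k_0n=K^4$, we find

$$|Z(F)-Z(\pi_{k_0}F)|\le c\sum_k\big((kn)^{-1/2}+k/n\big)\le c\delta^2.$$

The same holds for $G$. Since $k_0/n=\delta^3$ and $k_0^{-2}=\delta$, we also have

$$|Z(\pi_{k_0}F)-Z(\pi_{k_0}G)|\le c\delta^{3/2}\big(|F\triangle G|+\delta\big)^{1/2}+c\delta^3\le c\delta\big(|F\triangle G|+\delta\big).$$

Together these estimates give (2.6). □

## 3. Sampled level set method

With the signed measure $\rho_t=\alpha(t\,\mathrm dx-g\,\mathrm d\mu)$ we replace $J_t$ in each chart by

$$\widehat J_t(\mathbf y)=\Psi(\mathbf y)+\rho_t(F(\mathbf y))=\Psi(\mathbf y)+\alpha\int_{F(\mathbf y)}(t-g)\,\mathrm dx-\alpha Z(F(\mathbf y)).\tag{3.1}$$

Apart from the constant $\rho_t(F(-\mathbf 1))$, this is the sum over the tubes of the functionals

$$H_t(\mathbf y)=\sum_{i=0}^{K-1}e_i(y_i,y_{i+1}),\qquad e_i(y,y')=\psi_i(y,y')+\rho_t(Q_i(y,y')).$$

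The tubes can therefore be treated separately.

**Algorithm 1** (Sampled level sets)**.** *Given $K$, set $t_m=-1+(m-1/2)\delta$ for $m=1,\dots,2K$.*

*(1) Draw the $n=K^{7/2}$ samples and evaluate $g$ at them.*

*(2) For each chart, locate the samples in the subdivision of $\mathbb T$ defined by the quadrilaterals $Q_i(1,1)$.*

*(3) For each tube, apply the procedure of Lemma 3.2 below to minimize $H_{t_m}$ over $Y^K$ for all $m$.*

*(4) For each $m$, select a chart in which the computed vectors give the smallest value of $\widehat J_{t_m}$, and let $F_m$ be the corresponding polygonal set.*

*(5) Return $v=-1+\delta\sum_{m=1}^{2K}\chi_{F_m}$, represented by the polygons.*

We first show that the quadrature preserves two properties of the continuous problem. The symbols $\vee$ and $\wedge$ denote entrywise maxima and minima.

**Lemma 3.1** (Submodularity and discrete curvature)**.** *Assume (2.5) and $|t|\le1$.*

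*(i) Each $e_i$ is submodular on $Y^2$, and hence*

$$H_t(\mathbf y\vee\mathbf z)+H_t(\mathbf y\wedge\mathbf z)\le H_t(\mathbf y)+H_t(\mathbf z)\quad\text{for all }\mathbf y,\mathbf z\in Y^K.$$

*(ii) Every minimizer of $H_t$ in $Y^K$ satisfies (2.4) with a constant $b$ that depends only on $\alpha$.*

*Proof.* (i) For every cell we have $|\rho_t|(C)\le3\alpha c_1\delta\eta$. In the mixed difference

$$e_i(y+\eta,y'+\eta)+e_i(y,y')-e_i(y+\eta,y')-e_i(y,y'+\eta)$$

the measure $\rho_t$ is applied to a function that is supported in one cell and bounded by one. By Lemma 2.3 the mixed difference is thus at most

$$-\frac{\eta^2}{c_1\delta}+3\alpha c_1\delta\eta=\delta\eta\Big(3\alpha c_1-\frac\kappa{c_1}\Big)\le0.$$

Summation over rectangles in $Y^2$ gives submodularity.

(ii) Let $\mathbf y$ be a minimizer and fix $i$. Set $\bar y=(y_{i+1}+y_{i-1})/2$, $q=(y_{i+1}-y_{i-1})/2$, and

$$\theta(y)=\psi_{i-1}(y_{i-1},y)+\psi_i(y,y_{i+1}).$$

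At $y=\bar y$ the derivatives of the two penalties cancel. With the edges $w_-=x_i(\bar y)-x_{i-1}(\bar y-q)$ and $w_+=x_{i+1}(\bar y+q)-x_i(\bar y)$ we obtain

$$\theta'(\bar y)=\nu_i\cdot\Big(\frac{w_-}{|w_-|}-\frac{w_+}{|w_+|}\Big).$$

We have $|w_\pm|\asymp\delta+|q|$ by (2.3), and

$$|w_+-w_-|=\big|x_{i+1}(\bar y)-2x_i(\bar y)+x_{i-1}(\bar y)+q(\nu_{i+1}-\nu_{i-1})\big|\le c\delta(\delta+|q|).$$

Hence $|\theta'(\bar y)|\le c\delta$.

Suppose that $y_i\ge\bar y+\eta$. Then $y_i-\eta\in Y$. Since $\theta''\ge2/(c_1\delta)$, replacing $y_i$ by $y_i-\eta$ lowers $\theta$ by at least

$$\eta\,\theta'(y_i-\eta)\ge\eta\Big(\frac{2(y_i-\eta-\bar y)}{c_1\delta}-c\delta\Big).$$

The replacement removes two triangles, each contained in a cell, and so changes the terms involving $\rho_t$ by at most $6\alpha c_1\delta\eta$. Minimality implies $y_i-\eta-\bar y\le c\delta^2$. The case $y_i\le\bar y-\eta$ is symmetric. As $\eta=\kappa\delta^2$, we have $|y_i-\bar y|\le c\delta^2$ in all cases. □

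**Lemma 3.2** (Nested bisection)**.** *Let the samples be located as in Step (2). For a given tube, vectors $\mathbf y^m\in Y^K$ and the values $H_{t_m}(\mathbf y^m)$, $m=1,\dots,2K$, can be computed with $c(n+K^3)\log^4K$ operations in such a way that every $\mathbf y^m$ minimizes $H_{t_m}$ whenever (2.5) holds.*

*Proof.* We use the following recursion three times. An ordered list of $L$ problems is to be solved in a region of weight $W$. We solve the middle problem and use its solution to split the region into two parts whose weights add up to $W$. The two halves of the remaining list are passed to these parts. If one call costs at most $T(W+W_0)$, the total cost is at most

$$T\big(W\lceil\log_2(L+1)\rceil+LW_0\big),\tag{3.2}$$

because the weights at each depth add up to at most $W$. Submodularity is needed only for correctness and does not enter this count.

A *band* is an order interval $B=[\mathbf a,\mathbf b]\subset Y^K$. For each $i$ we store with it the list of samples in $Q_i(b_i,b_{i+1})\setminus Q_i(a_i,a_{i+1})$ and the integral of $g\,\mathrm d\mu$ over $Q_i(a_i,a_{i+1})$. If $n_i$ is the length of the list and $d_i=(b_i-a_i)/\eta$, the weight of the band is

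$$W(B)=\sum_i(n_i+d_i)+Kd_0.$$

A vector $\mathbf y\in B$ splits $B$ into $[\mathbf a,\mathbf y]$ and $[\mathbf y,\mathbf b]$. Their weights add up to $W(B)$, and their data are obtained with $c(W(B)+K)$ operations.

*Step 1: from one rung to the next.* Given numbers $V(y)$, we compute

$$V'(y')=\min_{y\in Y\cap[a_i,b_i]}\big(V(y)+e_i(y,y')\big)$$

and a minimizing $y$ for all $y'\in Y\cap[a_{i+1},b_{i+1}]$. For the middle value $y'$, the segments from $x_{i+1}(y')$ to the points $x_i(y)$ cut the current quadrilateral into a fan of triangles. We locate its samples in the fan by binary search. Partial sums then give all values $e_i(y,y')$, and thus a minimizer $y^*$, with $c(n_i+d_i+1)\log K$ operations.

If $z'<y'$ and $z>y^*$, then submodularity and the minimality of $y^*$ give

$$e_i(y^*,z')-e_i(z,z')\le e_i(y^*,y')-e_i(z,y')\le V(z)-V(y^*).$$

For $z'<y'$ it is therefore enough to consider $z\le y^*$. Likewise, $z\ge y^*$ suffices for $z'>y'$. We split the quadrilateral and its samples along the segment from $x_i(y^*)$ to $x_{i+1}(y')$, update the stored integral, and continue recursively. By (3.2) with $W=n_i+d_i$, $W_0=1$ and $L=d_{i+1}+1$, the cost is at most $c(n_i+d_i+d_{i+1}+1)\log^2K$.

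*Step 2: closed polygons.* Prescribe $y_0$. One fan with apex $x_0(y_0)$ gives the values $V=e_0(y_0,\cdot)$ on the next rung. We apply Step 1 successively around the tube and trace back from $y_K=y_0$. This produces a minimizer $\mathbf y$ of $H_t$ in $B$ with the prescribed entry, at cost $c(W(B)+K)\log^2K$.

If $\mathbf z\in B$ and $z_0<y_0$, then $\mathbf y\vee\mathbf z$ competes with $\mathbf y$, and submodularity gives $H_t(\mathbf y\wedge\mathbf z)\le H_t(\mathbf z)$. Smaller prescribed entries can thus be treated in $[\mathbf a,\mathbf y]$, and similarly larger ones in $[\mathbf y,\mathbf b]$. We apply (3.2) with $L=d_0+1$ and $W_0=K$, noting that $LK\le W(B)+K$. The best of the computed vectors minimizes $H_t$ in $B$, and the cost is at most $c(W(B)+K)\log^3K$.

*Step 3: all levels.* Let $\mathbf y$ minimize $H_t$ in $B$. For every $\mathbf z\in B$ submodularity gives

$$H_t(\mathbf y\wedge\mathbf z)\le H_t(\mathbf z),\qquad H_t(\mathbf y\vee\mathbf z)\le H_t(\mathbf z).$$

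The difference $H_{t'}-H_t$ is $\alpha(t'-t)$ times an area that increases with every entry. Hence the first inequality persists for $t'>t$ and the second for $t'<t$. Higher levels can thus be treated in $[\mathbf a,\mathbf y]$ and lower levels in $[\mathbf y,\mathbf b]$. The initial band $Y^K$ has weight at most $n+cK^3$. A last application of (3.2), with $L=2K$ and $W_0=K$, proves the lemma. □

**Theorem 3.1** (Convergence and cost)**.** *Let $\alpha>0$. There is $c=c(\alpha)$ such that, for $0<\varepsilon\le1/2$ and a suitable $K\asymp\varepsilon^{-1/2}$, the following holds for every $g\in\mathcal G$. Algorithm 1 uses at most $c\varepsilon^{-7/4}$ evaluations of $g$ and $c\varepsilon^{-7/4}|\log\varepsilon|^4$ operations. Its output consists of polygons with at most $c/\varepsilon$ vertices in total and satisfies, on $\Omega$,*

$$\frac\alpha2\,\mathbb E\|v-u\|^2\le\mathbb E\big[I(v)-I(u)\big]\le\varepsilon.$$

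*Proof.* Let $b$ be the larger of the constants in Lemmas 2.4 and 3.1, and assume first that (2.5) and (2.6) hold. Then $F_m$ minimizes $\widehat J_{t_m}$ over all charts and belongs to $\mathcal F_b$. Let $G_m\in\mathcal F_b$ be the interpolant of $E_{t_m}$ from Lemma 2.4. We compare $F_m$ with $G_m$ in (3.1) and use $P\le\Psi$ to obtain

$$J_{t_m}(F_m)-J_{t_m}(E_{t_m})\le c\delta^2+\alpha\big(Z(F_m)-Z(G_m)\big).$$

Lemma 2.1, the estimate (2.6), and $|G_m\triangle E_{t_m}|\le c\delta^2$ turn this into

$$\mathcal D(F_m)+\alpha\int_{F_m\triangle E_{t_m}}|u-t_m|\,\mathrm dx\le c\delta^2+c\delta|F_m\triangle E_{t_m}|.\tag{3.3}$$

Let $M(x)$ be the number of indices $m$ with $x\in F_m\triangle E_{t_m}$. The function $-1+\delta\sum_m\chi_{E_{t_m}}$ differs from $u$ by at most $\delta/2$, so that

$$|v-u|\le\delta(M+1/2).$$

The distances of any real number from $M$ distinct levels add up to at least $\delta(M^2-1)/4$. This is seen by pairing the lowest level with the highest, the second lowest with the second highest, and so on. Summing (3.3) over the $2/\delta$ levels therefore gives

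$$\sum_m\mathcal D(F_m)+\frac{\alpha\delta}4\int_{\mathbb T}(M^2-1)\,\mathrm dx\le c\delta+c\delta\int_{\mathbb T}M\,\mathrm dx.$$

The last term is absorbed with Young's inequality. We conclude that $\int_{\mathbb T}M^2\,\mathrm dx\le c$ and $\sum_m\mathcal D(F_m)\le c\delta$. The first bound implies $\|v-u\|^2\le c\delta^2$. Since $\mathcal D$ is sublinear and vanishes on constants, the second implies $\mathcal D(v)\le c\delta^2$. By (2.2) we have $I(v)-I(u)\le c\delta^2$.

If (2.5) or (2.6) fails, we still have $|v|\le1$ and $P(F_m)\le cK$, and hence $I(v)\le cK$. By Lemma 2.6 this event contributes at most $cK^6e^{-\sqrt K/12}\le c\delta^2$ to the expectation. Thus $\mathbb E[I(v)-I(u)]\le cK^{-2}$ on $\mathbb T$, and therefore on $\Omega$. We choose the smallest admissible $K$ for which this is at most $\varepsilon$. The $L^2$ estimate follows from (2.2) on $\Omega$.

Step (1) uses $n=K^{7/2}$ evaluations. Step (2) is a point location problem in a planar subdivision with $O(K)$ edges and costs $O((n+K)\log K)$ operations [Kir83]. Step (3) costs $O(n\log^4K)$ operations by Lemma 3.2, and the remaining steps cost $O(n+K^2)$. The output consists of $2K$ sets with $O(K)$ vertices each. □

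**Remark 3.1.** *If exact integrals of $g$ over triangles are available at unit cost, we may replace $\mu$ by the Lebesgue measure. Then $Z=0$, condition (2.5) holds, and each value of $e_i$ costs $O(1)$ operations. The same proof yields a deterministic method with $O(\varepsilon^{-3/2}|\log\varepsilon|^4)$ operations.*

## 4. Lower bounds

We return to the square $\Omega$ and construct many minimizers that share one dual vector field. Let

$$\vartheta(r)=\min\{4r,\,1,\,4(1-r)\},\qquad0\le r\le1.$$

**Example 4.1** (Lenses)**.** *For an integer $k\ge1$ let $\sigma=1/(20k^2)$ and*

$$\phi_i(x_1)=\sigma\Big(i+\frac{(-1)^i}2\cos(2\pi kx_1)\Big),\qquad i\in\mathbb Z.$$

*Consecutive graphs touch periodically, so that the layer $L_i=\{\phi_i(x_1)<x_2<\phi_{i+1}(x_1)\}$ decomposes into lenses of length $1/k$ and area $\sigma/k$. Let $i_0=6k^2$ and $i_1=14k^2$. Let $\mathcal R$ be the family of lenses in $\Omega$ that belong to layers with even index $i_0\le i<i_1$. It has $4k^3$ members of total area $1/5$. For $\omega\in\{0,1\}^{\mathcal R}$ set*

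$$u_\omega=\frac\sigma4\Big(\sum_i\min\{\max\{i,i_0\},i_1\}\,\chi_{L_i}+\sum_{R\in\mathcal R}\omega_R\chi_R\Big).$$

**Lemma 4.1** (Common calibration)**.** *There is a function $f$ with $|f|\le5$, independent of $\omega$, such that $u_\omega$ minimizes $I$ for the datum $g_\omega=u_\omega+f/\alpha$. If $\alpha\ge10$, then $|g_\omega|\le3/4$.*

*Proof.* Each layer is foliated by the graphs of $(1-r)\phi_i+r\phi_{i+1}$, $0\le r\le1$. Let $a(x)$ be the slope of the leaf through $x$. This function is continuous, vanishes for $x_1\in\{0,1\}$, and is locally Lipschitz away from the finitely many tips of the lenses. Since $|\phi_i''|\le\pi^2/10<1$, differentiation along the leaves gives $|\partial_1a+a\partial_2a|\le1$. We define

$$p=\vartheta(x_2)\frac{(-a,1)}{(1+a^2)^{1/2}},\qquad f=-\operatorname{div}p=\vartheta(x_2)\frac{\partial_1a+a\partial_2a}{(1+a^2)^{3/2}}-\frac{\vartheta'(x_2)}{(1+a^2)^{1/2}}.$$

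Then $|f|\le5$. The formula holds in the sense of distributions, because the flux of the bounded field $p$ through small circles around the tips tends to zero. As $|p|\le1$ and its normal component vanishes on $\partial\Omega$, we have $(f,v)\le\int_\Omega|Dv|$ for all $v\in BV(\Omega)$.

The function $u_\omega$ jumps only across the graphs of $\phi_i$ with $i_0\le i\le i_1$, and its jumps in the upward direction are nonnegative. These graphs lie in $\{1/4\le x_2\le3/4\}$, and $p$ is their upward unit normal. The divergence theorem gives $(f,u_\omega)=\int_\Omega|Du_\omega|$, which proves (2.1). Finally, $0\le u_\omega\le\sigma i_1/4<1/4$. □

Let $1/h$ be an integer, divide $\Omega$ into half-open pixels of width $h$, and let $\Pi_h$ denote pixelwise averaging. A *binary image* takes one of the values $\pm1$ on each pixel. For $g\in\mathcal G$ let $\widetilde g$ be the random binary image with independent pixel values and mean $\Pi_hg$.

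**Lemma 4.2** (Random images)**.** *For every $g\in\mathcal G$ we have $\mathbb E\|u_{\widetilde g}-u_g\|^2\le ch$.*

*Proof.* Set $r=u_{\widetilde g}-u_g$ and $\xi=\widetilde g-\Pi_hg$. The monotonicity of the subdifferential of the total variation gives

$$\|r\|^2\le(\widetilde g-g,r)=(g,\Pi_hr-r)+(\xi,r).\tag{4.1}$$

Comparison with the zero function shows that both minimizers have total variation at most $\alpha/2$. Poincaré's inequality on the pixels thus bounds the first term by $ch$.

For $E\in\mathcal E$ put $\xi(E)=\int_{E\cap\Omega}\xi\,\mathrm dx$. The layer cake formula and Lemma 2.1 give

$$(\xi,r)\le2\sup_{E,E'\in\mathcal E}\big(\xi(E)-\xi(E')\big).$$

Summing over the pixels $S$, we have $\sum_S|S\cap(E\triangle E')|^2\le h^2|E\triangle E'|$. By Hoeffding's lemma the centered process $\xi(E)/h$ therefore has sub-Gaussian increments for the metric $|E\triangle E'|^{1/2}$. By Lemmas 2.4 and 2.5, applied for all admissible $K$, the family $\mathcal E$ is covered by $e^{c/s}$ balls of radius $s\le2$ in this metric. Dudley's inequality [BLM13, Chapter 13] bounds the expected supremum by a constant times the integral of the square root of the logarithm of the covering number. Hence

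$$\mathbb E(\xi,r)\le ch\int_0^2s^{-1/2}\,\mathrm ds\le ch.\qquad\square$$

**Theorem 4.1** (Lower bound)**.** *Let $\alpha\ge10$. Suppose that a randomized algorithm evaluates its datum at no more than $n\ge1$ adaptively chosen points, and that its output satisfies $\mathbb E\|v-u_g\|^2\le\varepsilon$ for every binary image $g$ with pixel width $h$. Then, with $c=c(\alpha)$,*

$$n\ge c^{-1}(\varepsilon+h)^{-7/4}.$$

*Proof.* We use Assouad's method, see [Tsy09, Chapter 2]. Choose $k=\lceil n^{1/7}\rceil$ in Example 4.1 and run the algorithm on the random image $\widetilde g_\omega$. Let $\mathbb P_\omega$ be the joint law of its random numbers and of the values that it reads. By Lemmas 4.1 and 4.2,

$$\mathbb E_\omega\|v-u_\omega\|^2\le2\varepsilon+ch\quad\text{for all }\omega.\tag{4.2}$$

We may assume that no pixel is read twice. Given the past, the value of a newly read pixel $S$ is then a random sign with mean $\Pi_hg_\omega|_S\in[-3/4,3/4]$. Let $\omega^R$ arise from $\omega$ by changing the entry $\omega_R$. This changes the mean by $(\sigma/4)|S\cap R|/|S|$ in modulus.

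The Kullback–Leibler divergence of two random signs with means $m,m'$ is at most $(m-m')^2/(1-m'^2)$. Since the lenses are disjoint, the divergences caused by one evaluation add up, over all $R\in\mathcal R$, to at most $\sigma^2$. The chain rule gives

$$\frac1{4k^3}\sum_{R\in\mathcal R}\operatorname{KL}(\mathbb P_\omega,\mathbb P_{\omega^R})\le\frac{n\sigma^2}{4k^3}=\frac n{1600k^7}\le\frac12.$$

Let $d_{\omega,R}\in[0,1]$ be the total variation distance of these two laws. Pinsker's inequality $d_{\omega,R}^2\le\operatorname{KL}/2$ and Jensen's inequality show that the mean of $d_{\omega,R}$ over $R$ is at most $1/2$.

For every function $v$ we have

$$\|v-u_\omega\|_{L^2(R)}^2+\|v-u_{\omega^R}\|_{L^2(R)}^2\ge\frac{\sigma^2}{32}|R|.$$

Integration against the minimum of the two laws yields

$$\mathbb E_\omega\|v-u_\omega\|^2_{L^2(R)}+\mathbb E_{\omega^R}\|v-u_{\omega^R}\|^2_{L^2(R)}\ge\frac{\sigma^2}{32}|R|\,(1-d_{\omega,R}).$$

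We sum over $R$ and average over $\omega$. Since the lenses have equal areas with sum $1/5$, some $\omega$ satisfies $\mathbb E_\omega\|v-u_\omega\|^2\ge\sigma^2/640$. As $\sigma^2\asymp n^{-4/7}$, comparison with (4.2) proves the theorem. □

Theorems 3.1 and 4.1 with $\varepsilon=h$ give the following statement.

**Corollary 4.1** (Pixel accuracy)**.** *Fix $\alpha\ge10$ and consider images with $N=h^{-2}\ge4$ pixels and values in $[-1,1]$. The smallest number of evaluations with which a randomized algorithm can guarantee $\mathbb E\|v-u\|^2\le h$ is of exact order $N^{7/8}$. The smallest number of operations lies between $c^{-1}N^{7/8}$ and $cN^{7/8}\log^4N$.*

We finally show that isotropy is essential. The construction is the familiar one from the estimation of monotone matrices, cf. [CGS18].

**Proposition 4.1** (Anisotropic model)**.** *Let $\alpha\ge16$ and replace $|Dv|$ in $I$ by $|D_1v|+|D_2v|$. If a randomized algorithm with at most $n\ge1$ evaluations achieves $\mathbb E\|v-u_g\|^2\le\varepsilon$ for all $g\in\mathcal G$, then $n\ge c^{-1}\varepsilon^{-2}$.*

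*Proof.* Let $k=\lceil n^{1/4}\rceil$, $\sigma=1/(4k)$, and $[i]=\min\{\max\{i,k\},3k\}$. On the square $(i\sigma,(i+1)\sigma)\times(j\sigma,(j+1)\sigma)$ set

$$u_\omega=\frac\sigma8\big([i]+[j]+\omega_{ij}\big),$$

where $\omega_{ij}\in\{0,1\}$ for $k\le i,j<3k$ and $\omega_{ij}=0$ otherwise. For $l=1,2$ the measure $D_lu_\omega$ is nonnegative and supported in $\{1/4\le x_l\le3/4\}$. Hence $f=-\operatorname{div}(\vartheta(x_1),\vartheta(x_2))$ satisfies the anisotropic version of (2.1). Thus $u_\omega$ is the minimizer for $g_\omega=u_\omega+f/\alpha$, and $|g_\omega|\le1/4+8/\alpha\le3/4$.

The inequality (4.1) remains valid. The functions $r$ lie in a fixed bounded subset of $BV(\Omega)\cap L^\infty(\Omega)$, which is precompact in $L^2(\Omega)$. We have $\|\widetilde g-g\|\le2$, and $(\widetilde g-g,r)\to0$ in mean square as $h\to0$ for every fixed $r\in L^2(\Omega)$. A finite covering of the precompact set shows that $\mathbb E\|u_{\widetilde g}-u_g\|^2\to0$.

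We now repeat the proof of Theorem 4.1 with the $4k^2$ central squares, of total area $1/4$, in place of the lenses. The mean divergence is at most $n\sigma^2/(4k^2)\le1/2$. Letting $h\to0$ gives $\varepsilon\ge\sigma^2/c$, and $\sigma^2\asymp n^{-1/2}$. □

**Remarks 4.1.** *(i) Randomization is necessary in Corollary 4.1. Suppose that a deterministic algorithm reads $n$ pixels of the image $g=1$, and change all other pixels to $-1$. Since $u_g$ and $g$ have the same mean, the $L^2$ error is at least $1-n/N$ for one of the two images.*

*(ii) Some restriction on $\alpha$ is necessary in Theorem 4.1. For small $\alpha$, Poincaré's inequality and (2.1) show that $u_g$ is the mean of $g$ for all $g\in\mathcal G$, so that $O(1/\varepsilon)$ samples suffice.*

*(iii) Lemma 3.2 uses that the boundaries of level sets are curves. The optimal number of operations in three dimensions is not determined here.*
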